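# Equivalence of link-based, intersection-movement-based, and path-based dynamic system optimum models: A short proof and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Long, Wang, and Szeto (2018) that the link-based, intersection-movement-based, and path-based models of the dynamic system optimum simultaneous route and departure time choice (DSO-SRDTC) problem without first-in-first-out (FIFO) constraints have the same optimal total system travel cost (TSTC). The proof follows the vehicles of a link-based solution forward in time, once, and counts them by route. It covers feasible multi-destination networks with time-varying capacities, where free-flow times are positive integers on non-dummy links and routes may repeat links. It also covers the non-vehicle holding (NVH) problems in the linear programming (LP) forms used in the original proof and computations. We find that the theorem is false if the NVH problems are instead read as the mixed-integer programs of the same paper: a five-link example has an unbounded cost gap. We prove that reading under the additional assumption that an optimal solution of the NVH LP problem fills no general link.

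**Keywords:** Dynamic traffic assignment; system optimum; link transmission model; flow decomposition; vehicle holding.

## 1. Introduction

System optimum dynamic traffic assignment asks for the time-dependent flow pattern that minimizes the total cost to travelers. Its models can be grouped by their decision variables into three classes: (1) link-based models (e.g., Merchant and Nemhauser, 1978; Ziliaskopoulos, 2000; Long and Szeto, 2019), (2) path-based models (e.g., Peeta and Mahmassani, 1995), and (3) intersection-movement-based models, which record flows on pairs of consecutive links. Long et al. (2018), cited below as LWS, built a DSO-SRDTC model of each class on the link transmission model (LTM) of Yperman (2007). Their Theorem 1 states that, without FIFO constraints, the three models have the same optimal TSTC, whether or not vehicle holding is ruled out.

The main task is to recover route flows from link flows. There are two established approaches. LWS first recover movement flows by solving two families of transportation problems, and then recover route flows from recursively defined forward and backward proportions (their Eqs. (A7)–(A64)). The classical approach builds a time-expanded network with waiting arcs and subtracts paths from a static flow until none is left (Ford and Fulkerson, 1962). Graf et al. (2024) develop path subtraction in continuous time. Our argument rests on the same classical principle, that a flow is a superposition of trajectories, and on the reading of cumulative curves as counts of labelled vehicles (Newell, 1993). It needs no auxiliary network, path subtraction, transportation problems, or proportions.

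Vehicle holding occurs when a relaxed model keeps vehicles on a link although they could advance (e.g., Nie, 2011; Zhu and Ukkusuri, 2013). LWS address it both by LP problems that reward early movement and by mixed-integer LP (MILP) problems that impose local rules. They treat the two as interchangeable, and their proof of Theorem 1 uses the LP form. However, work on freeway control shows that merge priorities matter when queues spill back (Schmitt and Lygeros, 2017), and exactness results for related relaxations rely on the ability to restrain traffic (Como et al., 2016; Sipione et al., 2026). The two forms therefore need separate treatment.

This paper makes three contributions.

First, we replace the two recovery procedures of LWS by a single three-step construction. The intersection-movement-based model needs no construction of its own, because it lies between the other two.

Second, we prove all six equalities of the theorem, with the NVH problems in either LP form of LWS. We also prove them when NVH means that no cumulative flow can be raised at fixed departures. No result of LWS is used.

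Third, we show that the MILP reading of the theorem is false in general, and we prove it when an optimal solution of the NVH LP problem fills no general link.

Section 2 states the models and the main theorem. Section 3 treats the MILP problems, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are collected in Appendix A, and the main theorem needs only A.1–A.3.

## 2. The DSO-SRDTC problems without FIFO constraints

### 2.1. Notations

Let $G(N,A)$ be a finite network with disjoint sets $R$ of origins and $S$ of destinations. Each origin is incident to one link, a source link, which leaves it. Each destination $s$ is incident to one link, a destination link $a_s$, which enters it. These dummy links form disjoint sets $A_R$ and $A_S$. All other nodes and links are called general. The network starts empty, and the time intervals are $k\in K=\{1,\dots,T\}$.

| Symbol | Meaning |
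|---|---|
| $A(i)$, $B(i)$ | links leaving and entering node $i$ |
| $\Gamma(a)$, $\Gamma^{-1}(a)$ | successors and predecessors of link $a$ |
| $\tau_a$, $\iota_a$ | free-flow and backward-wave times (nonnegative integers, with $\tau_a\ge1$ on general links) |
| $Q_a(k)$, $C_a(k)$, $H_a$ | inflow, outflow, and storage capacities (possibly infinite) |
| $D_a^s$ | demand from source link $a$ to destination $s$ |
| $\alpha$, $\beta$, $\gamma$ | unit costs of travel time, earliness, and lateness, with $0<\beta<\alpha<\gamma$ |
| $[\underline k_s,\bar k_s]$ | desired arrival window at $s$ |

All cumulative curves vanish for $k\le0$. An omitted superscript $s$ means summation over destinations. We assume that the demand can be served, that is, the set $\Omega$ below is nonempty.

**Definition 1 (Admissible pair).** A pair $(U,V)$ of cumulative curves is *$a$-admissible* if both curves are nondecreasing and $V(k)\le U(k-\tau_a)$ for all $k\in K$.

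A sum of $a$-admissible pairs is $a$-admissible.

### 2.2. Feasible solution sets

#### 2.2.1. The link-based feasible solution set

A link-based vector $\mathbf x$ consists of cumulative inflows $U_a^s$ for $a\in A$ and cumulative outflows $V_a^s$ for $a\notin A_S$. It belongs to $\Omega$ if $(U_a^s,V_a^s)$ is $a$-admissible for $a\notin A_S$, $U_a^s$ is nondecreasing for $a\in A_S$, and the following hold for all $s$ and $k$:

$$\sum_{a\in B(i)}V_a^s(k)=\sum_{b\in A(i)}U_b^s(k)\quad\text{at each general node } i, \tag{1}$$

$$U_a^s(T)=D_a^s\quad(a\in A_R),\qquad U_{a_s}^s(T)=\sum_{a\in A_R}D_a^s, \tag{2}$$

$$V_a(k)-V_a(k-1)\le C_a(k)\quad(a\notin A_S), \tag{3a}$$

$$U_a(k)-U_a(k-1)\le Q_a(k)\quad(a\in A), \tag{3b}$$

$$U_a(k)\le V_a(k-\iota_a)+H_a\quad(a\notin A_S). \tag{3c}$$

The remaining LTM constraint, $V_a(k)\le U_a(k-\tau_a)$, follows from admissibility.

#### 2.2.2. The intersection-movement-based feasible solution set

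An intersection-movement-based vector $\mathbf y$ consists of pairs $(U_{ab}^s,V_{ab}^s)$ for $a\notin A_S$ and $b\in\Gamma(a)$. Its link totals $\varphi_1(\mathbf y)$ are

$$(U_a^s,V_a^s)=\sum_{b\in\Gamma(a)}(U_{ab}^s,V_{ab}^s)\quad(a\notin A_S),\qquad U_b^s=\sum_{a\in\Gamma^{-1}(b)}V_{ab}^s\quad(b\in A_S). \tag{4}$$

It belongs to $\bar\Omega$ if each pair $(U_{ab}^s,V_{ab}^s)$ is $a$-admissible, $\varphi_1(\mathbf y)$ satisfies (2) and (3), and

$$\sum_{a\in\Gamma^{-1}(b)}V_{ab}^s=\sum_{c\in\Gamma(b)}U_{bc}^s\quad\text{for each general link } b. \tag{5}$$

#### 2.2.3. The path-based feasible solution set

A route to $s$ is a sequence $p=(p_1,\dots,p_m)$ of consecutive links with $p_1\in A_R$ and $p_m=a_s$. Let $P^s$ be the set of such routes with $m\le T+1$; longer routes cannot be completed in time.

A path-based vector $\mathbf z$ consists of the cumulative inflows $U_{pj}$ of each route $p$ into its $j$th link. By flow conservation, the corresponding outflow is $U_{p,j+1}$. The movement totals $\varphi_2(\mathbf z)$ are

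$$(U_{ab}^s,V_{ab}^s)=\sum_{p\in P^s}\ \sum_{j:\,(p_j,p_{j+1})=(a,b)}(U_{pj},U_{p,j+1}). \tag{6}$$

Write $\varphi=\varphi_1\circ\varphi_2$. The vector $\mathbf z$ belongs to $\tilde\Omega$ if each pair $(U_{pj},U_{p,j+1})$ is $p_j$-admissible and $\varphi(\mathbf z)$ satisfies (2) and (3).

These are the three feasible sets of LWS, with their index ranges made explicit. In particular, the arrival constraint for $s$ concerns $a_s$ only, and (5) concerns general links only. We index route flows by position because a route may repeat a link. Example 6 of LWS shows that such routes cannot be omitted.

**Proposition 1.** $\varphi_2(\tilde\Omega)\subseteq\bar\Omega$ and $\varphi_1(\bar\Omega)\subseteq\Omega$.

See Appendix A.1 for the proof.

**Proposition 2.** Every $\mathbf x\in\Omega$ equals $\varphi(\mathbf z)$ for some $\mathbf z\in\tilde\Omega$ in which every departing vehicle completes its route.

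See Appendix A.2 for the proof.

Together, the two propositions give $\Omega\subseteq\varphi(\tilde\Omega)\subseteq\varphi_1(\bar\Omega)\subseteq\Omega$, and hence

$$\varphi(\tilde\Omega)=\varphi_1(\bar\Omega)=\Omega. \tag{7}$$

### 2.3. The DSO-SRDTC models

Let $g_s(k)=\beta(\underline k_s-k)^++\gamma(k-\bar k_s)^+$ be the schedule delay cost. The TSTC is

$$\eta(\mathbf x)=\alpha\sum_{a\notin A_S}\sum_{k\in K}[U_a(k)-V_a(k)]+\sum_{s\in S}\sum_{k\in K}g_s(k)\,[U_{a_s}^s(k)-U_{a_s}^s(k-1)]. \tag{8}$$

Let $\xi(\mathbf x)=\sum_{a\notin A_S}\sum_{k\in K}V_a(k)$. For $\mathbf y$ and $\mathbf z$, both $\eta$ and $\xi$ are evaluated at the link totals. The relaxed problems minimize $\eta$ over $\Omega$, $\bar\Omega$, and $\tilde\Omega$.

**Definition 2 (Strong NVH vector).** A feasible vector of any of the three types is a *strong NVH vector* if no other feasible vector with the same source-link inflows is componentwise at least as large.

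This is Definitions 9–11 of LWS with departures held fixed. Without that proviso, a late departure would itself count as holding, and unlimited source links would force everyone to depart in interval 1.

For each of the three models, we consider three forms of the NVH problem:

- **(a) Two-stage LP.** Maximize $\xi$ over the minimizers of $\eta$. This is problem (68)–(69) of LWS, from which their proof of Theorem 1 takes the NVH value.
- **(b) Penalized LP.** Minimize $\eta-\varepsilon\xi$ for a sufficiently small $\varepsilon>0$. These are problems (70), (72), and (73) of LWS, which they use in computations.
- **(c) Direct form.** Minimize $\eta$ over the strong NVH vectors.

**Theorem 1.** Under the assumptions of Section 2.1, let $\eta^*$, $\bar\eta^*$, and $\tilde\eta^*$ be the optimal TSTCs of the link-based, intersection-movement-based, and path-based relaxed problems. Let $\eta_N^*$, $\bar\eta_N^*$, and $\tilde\eta_N^*$ be the TSTCs of optimal solutions to the corresponding NVH problems, in any of the forms (a)–(c). Then

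$$\eta^*=\bar\eta^*=\tilde\eta^*=\eta_N^*=\bar\eta_N^*=\tilde\eta_N^*.$$

See Appendix A.3 for the proof.

## 3. The DSO-SRDTC problems with mixed-integer NVH constraints

Say that link $a$ is *obstructed towards* $b\in\Gamma(a)$ in interval $k$ if at least one of the following is tight in that interval: (3a) for $a$, (3b) for $b$, or (3c) for $b$.

**Definition 3 (Local NVH rules).** A vector $\mathbf x$ obeys the *link rule* if, whenever $V_a(k)<U_a(k-\tau_a)$, link $a$ is obstructed towards some successor in interval $k$. A vector $\mathbf y$ obeys the *movement rule* if, whenever $V_{ab}(k)<U_{ab}(k-\tau_a)$, link $a$ is obstructed towards $b$ in interval $k$. A vector $\mathbf z$ obeys the movement rule if $\varphi_2(\mathbf z)$ does.

These are conditions (48), (54), and (56) of LWS. Their MILP problems (65)–(67) minimize $\eta$ subject to these rules, encoded with binary variables. Denote the three optimal values by $\eta_M^*$, $\bar\eta_M^*$, and $\tilde\eta_M^*$. Summing over $b$ shows that the movement rule for $\mathbf y$ implies the link rule for $\varphi_1(\mathbf y)$. Proposition 1 then gives

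$$\eta^*\le\eta_M^*\le\bar\eta_M^*\le\tilde\eta_M^*. \tag{9}$$

**Theorem 2.** Under the assumptions of Section 2.1, suppose that some optimal solution of the link-based problem (a) satisfies (3c) strictly on every general link in every interval. Then $\eta_M^*=\bar\eta_M^*=\tilde\eta_M^*=\eta^*$.

See Appendix A.4 for the proof.

The hypothesis holds, for instance, when general links have unlimited storage. The next section shows that it cannot simply be dropped.

## 4. Numerical examples

**Example 1. The local rules can raise the TSTC by an arbitrary factor.**

The network has five links and one destination. Source link 1 feeds link 2. Link 2 and source link 3 merge into link 4, which feeds destination link 5. The demands are $D_1=1$ and $D_3=2$, and the arrival window is $[5,7]$.

Links 1–4 have $\tau_a=\iota_a=1$ and $H_a=2$. The inflow capacity is 1 on links 2 and 4 and is unlimited on the dummy links. Fix an integer $n\ge16$ and let $T=n+1$. All outflow capacities equal 1, except that

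$$C_1(k)=0\ \ (k\ne2),\qquad C_3(k)=0\ \ (k\notin\{4,5,n\}),\qquad C_4(4)=0.$$

Table 1 lists two feasible schedules for the three units of demand.

*Table 1. Intervals in which each unit enters the successive links of its route.*

| Unit | Route | Schedule I | Schedule II |
|---|---|---|---|
| 1 | 1, 2, 4, 5 | 1, 2, 6, 7 | 1, 2, 3, 5 |
| 2 | 3, 4, 5 | 3, 4, 5 | 3, 4, 6 |
| 3 | 3, 4, 5 | 4, 5, 6 | $n-1$, $n$, $n+1$ |

Schedule I holds unit 1 on link 2 so that the other two units can pass. It has total travel time $6+2+2$ and no schedule delay, so $\eta^*\le10\alpha$. In Schedule II, waiting occurs only on link 4 in intervals 4 and 5, when its outflow constraint is tight. Schedule II therefore obeys both rules, and all three MILP problems are feasible.

Now take any $\mathbf x\in\Omega$ that obeys the link rule. Link 1 can discharge only in interval 2, so $U_2(1)=0$ and $U_2(2)=1$. Link 3 cannot discharge before interval 4, so $U_4(2)=0$ and $U_4(3)=V_2(3)$. If $V_2(3)<1$, then link 2 has waiting vehicles in interval 3 and is not obstructed. Hence $V_2(3)=1$.

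Next, $V_4(3)\le U_4(2)=0$ and $C_4(4)=0$ give $V_4(4)=0$. Constraint (3c) yields $U_4(5)\le2$, and so $V_3(5)\le1$. At least one unit must therefore leave link 3 in interval $n$ and arrive in interval $n+1$. By (9),

$$\tilde\eta_M^*\ge\bar\eta_M^*\ge\eta_M^*\ge\gamma(n-6)>10\alpha\ge\eta^*.$$

The ratio $\eta_M^*/\eta^*$ is unbounded as $n$ grows.

This example contradicts Proposition 17 of LWS, which asserts that a solution of problem (a) also solves the link-based MILP problem. The gap lies in their construction (A66). It raises a cumulative curve in a single interval, which can destroy monotonicity. Raising the curve over a longer period repairs this, but may overfill the downstream link later.

**Example 2. The three MILP problems need not agree with one another.**

Add to Example 1 a link 6 parallel to link 4, with the same data except that its inflow capacity is zero. Link 2 is now always obstructed towards link 6. Schedule I therefore obeys the link rule, and $\eta_M^*\le10\alpha$.

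However, all flow on link 2 must still leave through link 4. Every $\mathbf y\in\bar\Omega$ thus has $U_{24}(T)=1$, so $U_{26}=0$ and $U_{24}(2)=1$. The movement rule for $(2,4)$ forces $V_2(3)=1$, and the rest of the argument in Example 1 applies. Hence $\tilde\eta_M^*\ge\bar\eta_M^*\ge\gamma(n-6)>\eta_M^*$.

## 5. Conclusions

We showed that the three DSO-SRDTC models without FIFO constraints admit the same link flows, by following vehicles forward in time and counting them by route. The equality of their optimal TSTCs follows, both for the relaxed problems and for the NVH problems in forms (a)–(c). The MILP problems with local NVH rules behave differently. They attain the same TSTC under the no-filling hypothesis of Theorem 2, but in general they can be more costly and can differ from one another. Our counterexamples use time-varying capacities, and we have not settled the MILP case for constant capacities.

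## Appendix A: Proofs of propositions and theorems

### A.1. Proof of Proposition 1

**Proof.** Summation preserves monotonicity and admissibility, and (2) and (3) hold by definition. Only flow conservation needs checking.

For $\varphi_2(\mathbf z)$, each occurrence of a general link $b$ on a route has a predecessor and a successor. Both sides of (5) therefore equal $\sum_{p\in P^s}\sum_{j:\,p_j=b}U_{pj}$.

For $\varphi_1(\mathbf y)$, Eqs. (4) and (5) give $U_b^s=\sum_{a\in B(i)}V_{ab}^s$ for every link $b$ leaving a general node $i$. Summing over $b\in A(i)$ gives (1). □

### A.2. Proof of Proposition 2

**Proof.** Treat each destination $s$ separately, and let $u_a(k)$ and $v_a(k)$ be the increments of $U_a^s$ and $V_a^s$. Represent the demands $D_a^s$ by disjoint half-open real intervals of those lengths, and call their points vehicles. A *group* is a finite union of half-open intervals, and its size is its length. A group can be cut into groups of any prescribed sizes that add up to its own.

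For $k=1,\dots,T$, perform the following steps. By induction, the entries and exits before interval $k$ are those prescribed by $\mathbf x$.

1. *Depart.* Admit to each source link $a$ a group of size $u_a(k)$ from its remaining demand. This is possible because $U_a^s(k)\le D_a^s$.
2. *Exit.* From each link $a\notin A_S$, release a group of size $v_a(k)$ from the vehicles on it that entered by interval $k-\tau_a$. These entries have already been made, since $\tau_a\ge1$ on general links, and they account for all earlier exits. The available size is therefore $U_a^s(k-\tau_a)-V_a^s(k-1)$, which is at least $v_a(k)$ by admissibility.
3. *Turn.* At each general node $i$, cut the released vehicles into groups of sizes $u_b(k)$, $b\in A(i)$, and put them on these links. This is possible by (1).

By (2), every vehicle ends on $a_s$. It spends at least one interval on each general link it enters, so its route lies in $P^s$. Let $U_{pj}(k)$ be the size of the group with route $p$ that has entered its $j$th link by interval $k$.

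Step 2 makes $(U_{pj},U_{p,j+1})$ $p_j$-admissible. The link totals of the resulting vector $\mathbf z$ count all entries and exits, so $\varphi(\mathbf z)=\mathbf x$. In particular, (2) and (3) hold, and $\mathbf z\in\tilde\Omega$. □

### A.3. Proof of Theorem 1

**Proof.** The set $\Omega$ is a polytope, because by A.2 each vehicle enters at most $T+1$ links. The relaxed problems and problems (a) and (b) have objectives that depend only on link totals. By (7), each of them has the same optimal link totals in all three models. This gives $\eta^*=\bar\eta^*=\tilde\eta^*$ and settles form (a).

*Form (b).* We use the usual perturbation argument for LP problems (cf. Mangasarian and Meyer, 1979). As $\Omega$ has finitely many vertices, for all small $\varepsilon>0$ every vertex with $\eta>\eta^*$ also has $\eta-\varepsilon\xi>\eta^*$. A minimizer of $\eta$ has $\eta-\varepsilon\xi\le\eta^*$. Hence all optimal vertices of (b), and so all its optimal solutions, have TSTC $\eta^*$.

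*Form (c).* It suffices to find a strong NVH vector of cost $\eta^*$ in each model. By A.2, flow bound for $s$ enters no destination link other than $a_s$. Summing (1) over the general nodes therefore gives

$$\sum_{a\notin A_S}(U_a^s-V_a^s)=\sum_{a\in A_R}U_a^s-U_{a_s}^s.$$

Substituting this into (8) and summing by parts, we obtain on $\Omega$

$$\eta=\text{const}+\sum_{s\in S}\sum_{k<T}\Big\{\alpha\sum_{a\in A_R}U_a^s(k)-\big[\alpha+g_s(k+1)-g_s(k)\big]U_{a_s}^s(k)\Big\}.$$

The square bracket is at least $\alpha-\beta>0$. Raising cumulative flows at fixed source-link inflows thus cannot increase $\eta$.

Let $\mathbf x^*$ solve (a), and let $\mathbf x\in\Omega$ satisfy $\mathbf x\ge\mathbf x^*$ with the same source-link inflows. Then $\mathbf x$ also minimizes $\eta$, so $\xi(\mathbf x)\le\xi(\mathbf x^*)$. The outflows of the two vectors must therefore coincide, and by (1) so must the inflows. Hence $\mathbf x^*$ is a strong NVH vector.

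Finally, take any feasible $\mathbf y$ or $\mathbf z$ with link totals $\mathbf x^*$; both exist by (7). Each of its coordinates is a summand of a link total. Raising it feasibly at fixed source-link inflows would raise $\mathbf x^*$ in the same way, so it is a strong NVH vector too. □

### A.4. Proof of Theorem 2

**Proof.** Let $\mathbf x^*$ be the assumed solution of (a), and obtain $\mathbf z$ from it by Proposition 2. By A.3, $\mathbf z$ is a strong NVH vector of cost $\eta^*$. By (9), it suffices to show that $\mathbf z$ obeys the movement rule.

Suppose that the rule fails at $(a,b,k)$. Then $a$ is not obstructed towards $b$ in interval $k$, and some route $p$ and position $j$ with $(p_j,p_{j+1})=(a,b)$ satisfy

$$U_{p,j+1}(k)<U_{pj}(k-\tau_a).$$

Every vehicle completes its route, so there is a first interval $k'>k$ in which $U_{p,j+1}$ increases. Add a small $\delta>0$ to $U_{p,j+1}(l)$ for $k\le l<k'$.

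The curve remains nondecreasing. The pair $(U_{pj},U_{p,j+1})$ remains admissible by the displayed strict inequality, and so does the next pair on the route, if there is one. The source-link inflows and (2) are unchanged. The only constraints in (3) that become tighter are (3a) for $a$ and (3b) for $b$ in interval $k$, and (3c) for $b$ if $b$ is general. The first two are slack because $a$ is not obstructed, and the last is slack by hypothesis.

For small $\delta$, the new vector is thus feasible and larger than $\mathbf z$. This contradicts Definition 2. □
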